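# Dispersal-induced instability in random ecosystems: a proof by community assembly

Claude

*Autonomous unpublished manuscript*

## Abstract

May's random-matrix argument limits the complexity of a stable ecosystem. Baron and Galla added trophic structure and dispersal to his model. Their replica calculation gives equations for the bulk and outlier eigenvalues, and predicts that dispersal can destroy stability. We give a short proof of these equations. Species are added one at a time, and the inverse of the stability matrix is built up with prescribed pivots. The edge of the bulk appears as the blow-up of one scalar recursion. This confines the spectrum and locates the outliers for all correlation coefficients, provided the rescaled interactions have bounded moments. We also prove that the eigenvalues fill the bulk, provided reciprocal interactions are not perfectly correlated or anticorrelated. In the Gaussian model this last condition is needed only for predator-prey pairs.

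## Introduction

May argued that a large community with random interactions and unit self-regulation is stable only if its complexity $c=NC\sigma^2$ is below one [1]. Here $N$ counts the species, $C$ is the connectance and $\sigma^2$ is the variance of the interactions. Turing had shown earlier that diffusion can destabilise an equilibrium [2]. Baron and Galla brought the two mechanisms together [3].

Their community has $\gamma_uN+O(1)$ prey species and $\gamma_vN+O(1)$ predator species, where $\gamma_u,\gamma_v>0$ and $\gamma_u+\gamma_v=1$. Disturbances of wavenumber $q$ are governed by

$$M_q=-q^2D-d+A. \tag{1}$$

The matrices $D$ and $d$ are diagonal, with positive entries $D_\alpha$ and $d_\alpha$ for species of type $\alpha\in\{u,v\}$. The diagonal of $A$ is zero. Each pair of species is linked independently with probability $C>0$. For linked species $i,j$ of types $\alpha,\beta$, the pair $(A_{ij},A_{ji})$ is Gaussian, with means $\mu_{\alpha\beta},\mu_{\beta\alpha}$, variances $\sigma^2$ and correlation $\Gamma_{\alpha\beta}=\Gamma_{\beta\alpha}\in[-1,1]$. Unlinked pairs do not interact. We let $N\to\infty$ with $C$, $c>0$ and $m_{\alpha\beta}=NC\mu_{\alpha\beta}$ fixed, and call this the *Gaussian model*.

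Most of our argument uses only that $A_{ii}=0$, that the real pairs $(A_{ij},A_{ji})$, $i<j$, are independent, and that uniformly in $i\neq j$

$$\begin{aligned}
\mathbb EA_{ij}&=m_{\alpha\beta}/N, & \operatorname{Var}A_{ij}&=c/N+O(N^{-2}),\\
\operatorname{Cov}(A_{ij},A_{ji})&=c\,\Gamma_{\alpha\beta}/N+O(N^{-2}),\quad & \mathbb E|A_{ij}|^p&=O(N^{-p/2})\ \text{ for each }p.
\end{aligned} \tag{2}$$

The spectrum of $M_q$ was computed in Ref. [3] with replicas, a saddle-point integral and a series expansion of the resolvent. Related calculations, also non-rigorous, treat other structured matrices [4–6]. For a single type of species, the bulk and the outliers are known rigorously [7, 8]. For structured matrices, confinement of the spectrum has been proved through Hermitian local laws and the matrix Dyson equation [9, 10]. The closest such result is that of Erdős, Krüger and Renfrew [10], for centred matrices with imperfect correlations. Limiting eigenvalue distributions are known for independent entries with a diagonal shift [11, 12], for one common correlation coefficient [12], and for polynomials in Gaussian Hermitian matrices [13].

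We obtain confinement and the outliers together, from one induction on the number of species. A separate argument shows that the confining region cannot be made smaller.

## Results

**Eigenvalue spectra.** For $\omega\in\mathbb C$ put $z_\alpha=\omega+d_\alpha+q^2D_\alpha$. Consider the equations

$$z_\alpha=\frac1{\chi_\alpha}+c\sum_\beta\Gamma_{\alpha\beta}\gamma_\beta\chi_\beta\qquad(\alpha=u,v), \tag{3}$$

and write $\theta=c\sum_\alpha\gamma_\alpha|\chi_\alpha|^2$. The *bulk* $\mathcal B_q$ is the set of $\omega$ for which Eq. (3) has no solution with $\theta<1$. Outside the bulk, we use such a solution to define

$$P=(1-\gamma_um_{uu}\chi_u)(1-\gamma_vm_{vv}\chi_v)-\gamma_u\gamma_vm_{uv}m_{vu}\chi_u\chi_v. \tag{4}$$

The *outliers* are the zeros of $P$. Let $\Sigma_q$ be the union of the bulk and the outliers.

**Theorem.** *Let $A$ satisfy the assumptions in and above Eq. (2).*

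*(a) The bulk is compact. Outside it, the solution with $\theta<1$ is unique and holomorphic in $\omega$, and the zeros of $P$ are isolated. At every boundary point of the bulk, Eq. (3) has a solution with $\theta=1$. Every point with such a solution belongs to the bulk.*

*(b) Fix $q$ and $\varepsilon>0$. With probability tending to one, every eigenvalue of $M_q$ is within $\varepsilon$ of $\Sigma_q$. Any fixed closed disc outside the bulk, with no outlier on its rim, contains as many eigenvalues as outliers with probability tending to one. Both are counted with multiplicity.*

*(c) Suppose that the model is Gaussian and $|\Gamma_{uv}|<1$, or else that $|\Gamma_{\alpha\beta}|<1$ for all $\alpha,\beta$. Then the empirical eigenvalue distribution of $M_q$ converges weakly, in probability, to a deterministic probability measure whose support is exactly $\mathcal B_q$.*

*(d) If $\Sigma_q$ lies in the open left half-plane for every $q$, then with probability tending to one all the matrices $M_q$ are stable simultaneously. If an outlier has positive real part for some $q$, then that $M_q$ is unstable with probability tending to one. Under the assumptions of (c), the same holds if a point of the bulk has positive real part.*

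Equation (3) with $\theta=1$ is the boundary equation of Ref. [3]. Equation (3) with $P=0$ and $\theta<1$ is their outlier condition.

**Stability with and without dispersal.** Take the parameters of Fig. 2 of Ref. [3], with the correlations set to zero:

$$\gamma_u=\tfrac23,\quad d_u=d_v=D_u=1,\quad D_v=5,\quad m_{uu}=m_{vu}=-m_{uv}=3,\quad m_{vv}=-\tfrac32 .$$

Then $\chi_\alpha=1/z_\alpha$, and for any $c<1$ the bulk lies in the open left half-plane for all $q$. The outliers are those eigenvalues of

$$J_q=\begin{pmatrix}1-q^2&-1\\2&-\frac32-5q^2\end{pmatrix}$$

that lie outside the bulk. The trace of $J_q$ is negative, and its determinant is $\frac12(1-2q^2)(1-5q^2)$. With probability tending to one, the community is therefore stable without dispersal ($q=0$), but unstable at any fixed wavenumber with $\frac15<q^2<\frac12$.

**Why does the bulk end at $\theta=1$?** In Gaussian elimination one is given the diagonal of a matrix and computes the pivots. The difficulty is that a pivot may be small. We instead prescribe the pivots to be $1/\chi_\alpha$, and let the diagonal adjust as species are added.

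Let $G_n$ be the resulting inverse for $n$ species, and put $s_n=1+c\operatorname{Tr}(G_nG_n^*)/N$. Adding a species of type $\alpha$ raises $s_n$ by about $c|\chi_\alpha|^2s_n^2/N$. It therefore lowers $1/s_n$ by about $c|\chi_\alpha|^2/N$. These decrements add up to $\theta$, so the community can be completed when $\theta<1$. Its diagonal at the end is given by Eq. (3). The Methods make this precise.

## Discussion

The proof of confinement and of the outlier equation uses no replicas, Hermitisation, local law or enumeration of diagrams. Hermitisation enters only in part (c). There we need no least-singular-value theorem, and we never compute the eigenvalue density.

Several ingredients have precedents:

- Shifting the diagonal so that the inverse is nearly a martingale is a discrete form of the method of characteristics [14]. Rank-one updates are combined with such shifts in the barrier method [15]. Ref. [16] describes a spectral domain through a blow-up time.
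- The reduction of the outliers to a small determinant follows Refs. [17, 8, 3].
- Part (c) uses Girko's Hermitisation [18]. Repairing a minor by adding rows and columns, and the decoupling argument, adapt ideas of Refs. [19, 20].
- Collins et al. [13] show, for their own class of operators, that a harmonic potential forces invertibility. Our last step in part (c) is an elementary instance of that principle.

Two limitations should be stated. First, part (c) leaves out $\Gamma_{uv}=\pm1$, and for non-Gaussian entries it also leaves out perfect correlations within a type. The Gaussian density used in the derivation of Ref. [3] is singular in these cases, and all correlation values in the main-text figures of that paper are covered. Second, our moment condition for non-Gaussian entries is stronger than the one proposed in their supplement, although it includes their Bernoulli, Laplace and uniform examples. We do not treat the other model variants in that supplement.

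## Methods

**Conventions and standard inequalities.** By rescaling we take $c=1$. Write $\langle f\rangle=\sum_\alpha\gamma_\alpha f_\alpha$ and $(\mathcal Tf)_\alpha=\sum_\beta\Gamma_{\alpha\beta}\gamma_\beta f_\beta$. A species $i$ of type $\alpha$ has $z_i=z_\alpha$ and $\chi_i=\chi_\alpha$. Put $Z=\operatorname{diag}(z_i)$, so that $\omega-M_q=Z-A$. Put also $X=A-\mathbb EA$ and $t_{ij}=\mathbb EX_{ij}X_{ji}$.

An event is *overwhelming* if it fails with probability $O(N^{-k})$ for every $k$. We intersect polynomially many such events without comment.

Burkholder's inequality [21] gives $\|\sum Y_k\|_{L^p}^2=O(\sum\|Y_k\|_{L^p}^2)$ for martingale differences and fixed $p\ge2$. Let each of $x,x'$ be the row or the column of $X$ belonging to one given species. Exposing the independent pairs in turn gives, for a fixed vector $w$ and matrix $W$,

$$\|w^Tx\|_{L^p}=O(\|w\|/\sqrt N),\qquad \|x^TWx'-\mathbb E\,x^TWx'\|_{L^p}=O(\|W\|_{\rm HS}/N). \tag{5}$$

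The second bound follows by applying the first to each martingale difference.

Latała's theorem [22] implies that an $N\times N$ matrix with independent centred entries and fourth moments $O(N^{-2})$ has expected norm $O(1)$. Applied to the two triangular halves of $X$, it gives $\mathbb E\|A\|=O(1)$. We may thus treat $\|A\|$ as bounded, at an arbitrarily small cost in probability.

**The auxiliary quantities: part (a).** Two solutions of Eq. (3) satisfy

$$\max_\alpha|1/\chi_\alpha-1/\chi'_\alpha|\le\langle|\chi-\chi'|\rangle\le\sqrt{\theta\theta'}\,\max_\alpha|1/\chi_\alpha-1/\chi'_\alpha| .$$

They therefore coincide if $\theta<1$ and $\theta'\le1$. In the variables $1/\chi_\alpha$, the Jacobian of Eq. (3) is within $\theta$ of the identity in the maximum norm. Hence the set $\mathcal O$ of $z\in\mathbb C^2$ that admit a solution with $\theta<1$ is open, and $\chi$ is holomorphic there.

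If both $|z_\alpha|>2$, the map $\chi\mapsto1/(z-\mathcal T\chi)$ sends the closed unit polydisc into its interior, so it has a fixed point. The bulk is therefore compact. At a boundary point, a limit of solutions from outside is a solution with $\theta\le1$, and hence with $\theta=1$.

It remains to exclude that $P$ vanishes on a disc. Subtracting the two equations (3) gives

$$1/\chi_u+a_u\chi_u=1/\chi_v+a_v\chi_v+\text{const},\qquad a_\alpha=\gamma_\alpha(\Gamma_{\alpha\alpha}-\Gamma_{uv}).$$

If one $\chi_\alpha$ were constant, both would be, and so would $\omega$. Thus $P\equiv0$ makes $\chi_v$ a Möbius function of $\chi_u$ that does not vanish at $\chi_u=0$. Comparing poles forces $\chi_v=\kappa/\chi_u$ and $a_u=a_v=1/\kappa$. Since $|a_\alpha|\le2\gamma_\alpha$, we get $\theta\ge2|\kappa|\sqrt{\gamma_u\gamma_v}\ge1$, a contradiction.

**Assembling the community.** Put $L=N^{1/100}$.

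**Lemma.** *For $z\in\mathcal O$ there is a random matrix $G_N$ such that, for any deterministic unit vectors $w,w'$, overwhelmingly*

$$\|G_N\|\le L,\qquad G_N^{-1}=Z-X+O(N^{-1/3}),\qquad w^TG_Nw'=\sum_iw_i\chi_iw'_i+O(N^{-1/3}).$$

*The matrix error is in operator norm. All bounds are uniform on compact subsets of $\mathcal O$.*

*Proof.* We pad matrices and vectors with zeros, and take inverses on the species present. Start from $G_0=0$. At step $n$ write

$$G=G_{n-1},\quad \chi=\chi_n,\quad x=(X_{in})_{i<n},\quad y=(X_{ni})_{i<n},\quad T=\mathbb E\,xy^T=\operatorname{diag}(t_{in})_{i<n}.$$

With $e$ the $n$th coordinate vector, define

$$R=(I+\chi GT)^{-1}G,\qquad a=e+Rx,\qquad b=e+R^*y,\qquad G_n=R+\chi ab^*.$$

The block inversion formula gives

$$G_n^{-1}=\begin{pmatrix}G^{-1}+\chi T&-x\\-y^T&1/\chi+y^TRx\end{pmatrix}. \tag{6}$$

Let $s_n=1+\|G_n\|_{\rm HS}^2/N$. We stop at the first time $\tau$ at which $s_\tau>2/(1-\theta)$ or $\|G_\tau\|>L$, or else at $\tau=N$. For $n\le\tau$ the matrix $R$ is well defined, because $\|GT\|=O(L/N)$.

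Let $\mathbb E'$ average over $x,y$. Since $R=(I-\chi RT)G$,

$$\mathbb E'G_n-\chi ee^T=R+\chi RTR=\big(I-(\chi RT)^2\big)G. \tag{7}$$

The shift of the diagonal has cancelled the mean of the update to first order.

Let $F_p(R)=\operatorname{Tr}(RR^*)^p$, and let $\Lambda_p$ be the part of $F_p(R+\chi ab^*)$ of degree one in the update. The direction $ee^T$ contributes nothing to it, since $Re=R^*e=0$. Convexity of $F_p$ and Eq. (7) therefore give

$$F_p(R)+\mathbb E'\Lambda_p\le F_p(R+\chi RTR)\le\big(1+O(L^2/N^2)\big)F_p(G). \tag{8}$$

*Step 1: the scalar recursion.* We have exactly

$$F_1(G_n)=F_1(R)+\Lambda_1+|\chi|^2\|a\|^2\|b\|^2,\qquad \Lambda_1=2\operatorname{Re}(\chi\,y^TRR^*Rx).$$

By Eq. (5), overwhelmingly $\Lambda_1=\mathbb E'\Lambda_1+O(N^{-1/3})$, and both $\|a\|^2$ and $\|b\|^2$ are at most $s_{n-1}+O(N^{-1/3})$. With Eq. (8), this gives

$$s_n\le s_{n-1}+\frac{|\chi_n|^2}Ns_{n-1}^2+O(N^{-4/3}),\qquad\text{so}\qquad \frac1{s_n}\ge\frac1{s_{n-1}}-\frac{|\chi_n|^2}N-O(N^{-4/3}).$$

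Summing from $s_0=1$ yields $1/s_\tau\ge1-\theta-O(N^{-1/3})$. Overwhelmingly, the first stopping condition is never met.

*Step 2: the operator norm.* Fix $p\ge2$, take a singular value decomposition $R=\sum_i\lambda_il_ir_i^*$, and set

$$\nu_j=\sum_i\lambda_i^j\big(|l_i^*a|^2+|r_i^*b|^2\big),\qquad \nu_0=\|a\|^2+\|b\|^2\ge2.$$

Expand $F_p(R+\chi ab^*)$. A term with $k\ge2$ rank-one factors is, up to a bounded coefficient, a product of $k$ scalars such as $a^*(RR^*)^ja$ or $a^*(RR^*)^jRb$. A scalar containing $j$ letters $R$ or $R^*$ has modulus at most $\nu_j$, and there are $2p-k$ letters in all. By Hölder's inequality the product is at most

$$\nu_0^{k-1}\nu_{2p-k}\le\nu_0^{2p-1}(\nu_0+\nu_{2p-2}).$$

By Eq. (5) and the bound on $s_{n-1}$, all conditional moments of $\nu_0$ are bounded. Likewise $\nu_{2p-2}=x^T(R^*R)^px+y^T(RR^*)^py$ has conditional $L^2$ norm $O(F_p(R)/N)=O(F_p(G)/N)$. Together with Eq. (8), this gives

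$$\mathbb E'F_p(G_n)\le\big(1+O(1/N)\big)F_p(G_{n-1})+O(1).$$

Hence $\mathbb EF_p(G_\tau)=O(N)$ and $\mathbb P(\|G_\tau\|>L)=O(NL^{-2p})$. As $p$ is arbitrary, overwhelmingly $\tau=N$ and $\|G_N\|\le L$.

*Step 3: the entries.* By Eq. (5), the martingale difference $w^T(G_n-\mathbb E'G_n)w'$ has $L^p$ norm

$$O\big((|w_n|+|w'_n|)L/\sqrt N+L^2/N\big)$$

for $n\le\tau$. The squares of these bounds add up to $O(L^4/N)$. By Eq. (7), the drift of $G_n$ is $\chi_nee^T+O(L^3/N^2)$. Burkholder's inequality now gives, overwhelmingly and for every $n$,

$$w^TG_nw'=\sum_{i\le n}w_i\chi_iw'_i+O(N^{-1/3}).$$

In particular $R_{ii}=\chi_i+O(N^{-1/3})$ for $i<n$. Equation (5) then gives $y^TRx=\sum_{i<n}t_{ni}\chi_i+O(N^{-1/3})$.

By Eq. (6), $G_N^{-1}$ agrees with $-X$ off the diagonal. Each later species $i>n$ adds $t_{ni}\chi_i$ to its $n$th diagonal entry. That entry therefore ends as

$$1/\chi_n+\sum_it_{ni}\chi_i+O(N^{-1/3})=z_n+O(N^{-1/3}),$$

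by Eq. (3). ∎

**Outlier eigenvalues and stability: parts (b) and (d).** Let $V$ be the $N\times2$ matrix whose columns indicate the two types. Then $Z-A=Y-N^{-1}VmV^T$, where $Y=Z-X+O(1/N)$.

Apply the Lemma on a net of mesh $N^{-1/3}$ in a compact subset of $\mathcal O$. For every $z$ in that subset, a Neumann series about the nearest net point shows that $Y$ is invertible, with $Y^{-1}=G_N+O(L^2N^{-1/3})$. Sylvester's identity gives, overwhelmingly and uniformly,

$$\frac{\det(Z-A)}{\det Y}=\det\big(I_2-mN^{-1}V^TY^{-1}V\big)=\det\big(I_2-m\operatorname{diag}(\gamma_\alpha\chi_\alpha)\big)+o(1)=P+o(1). \tag{9}$$

Part (b) follows from Rouché's theorem and the bound on $\|A\|$.

If $\omega$ is an eigenvalue of $M_q$, then $\min_\alpha|z_\alpha|\le\|A\|$. For $\operatorname{Re}\omega\ge0$ this confines $(\omega,q)$ to a compact set. Under the first hypothesis of (d), the corresponding values of $z$ form a compact subset of $\mathcal O$ on which $P\ne0$. Equation (9) then excludes all such eigenvalues at once. The other claims in (d) follow from (b) and (c).

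**The potential.** The rest of the Methods proves part (c). For $z\in\mathbb C^2$ and $H=Z-A$, put

$$\Phi_N(z,\eta)=\frac1{2N}\log\det(HH^*+\eta^2).$$

We allow $o(N)$ species to be omitted from $H$. The limit is described by two vectors $Q_\alpha=(\zeta_\alpha,\rho)\in\mathbb C\times[0,\infty)$, with a common last coordinate, that satisfy

$$Q_\alpha=(z_\alpha,\eta)+\sum_\beta\gamma_\beta\frac{(-\Gamma_{\alpha\beta}\bar\zeta_\beta,\ \rho)}{|Q_\beta|^2},\qquad\langle|Q|^{-2}\rangle\le1. \tag{10}$$

For $\eta>0$, the inequality follows from the last coordinate of the equation.

*Uniqueness for $\eta\ge0$.* Given two solutions, let $\delta=\max_\alpha|Q_\alpha-Q'_\alpha|$. The inversion $Q\mapsto Q/|Q|^2$ divides the distance between $Q$ and $Q'$ by $|Q||Q'|$. Hence

$$\delta\le\Big\langle\frac{|Q-Q'|}{|Q||Q'|}\Big\rangle\le\delta.$$

Suppose $\delta>0$. Equality forces $|Q_\beta|=|Q'_\beta|$ and $|Q_\beta-Q'_\beta|=\delta$ for both $\beta$. It also forces the factor $\Gamma_{uv}$ not to shorten either difference, so $\zeta=\zeta'$. Then $\rho=\rho'$, a contradiction.

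*Approximate solutions.* Let $\eta\ge N^{-1/20}$. The matrix

$$\begin{pmatrix}H&-\eta\\\eta&H^*\end{pmatrix}^{-1}=\begin{pmatrix}H^*(HH^*+\eta^2)^{-1}&\eta(H^*H+\eta^2)^{-1}\\-\eta(HH^*+\eta^2)^{-1}&H(H^*H+\eta^2)^{-1}\end{pmatrix} \tag{11}$$

has norm at most $1/\eta$. Let $\hat g_\alpha$ be the average diagonal entry of its upper left block over type $\alpha$. The traces of its off-diagonal blocks are $\pm Nh$, where $h=\partial_\eta\Phi_N>0$. Put $\hat\zeta=z-\mathcal T\hat g$ and $\hat\rho=\eta+h$. In this paragraph and the next, the weights $\gamma_\alpha$ are the numbers of species present, divided by $N$.

Deleting one species changes Eq. (11) by a matrix of rank at most two and norm at most $2/\eta$. The rows and columns of $\mathbb EA$ have norm $O(N^{-1/2})$. By Eq. (5), the $2\times2$ Schur complement of a species of type $\alpha$ is thus overwhelmingly

$$\begin{pmatrix}\hat\zeta_\alpha&-\hat\rho\\\hat\rho&\overline{\hat\zeta_\alpha}\end{pmatrix}+O(N^{-1/3}\eta^{-1}).$$

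Both this complement and its main term have inverses of norm at most $1/\eta$. Inverting and averaging, with $\hat Q_\alpha=(\hat\zeta_\alpha,\hat\rho)$, gives $\hat g_\alpha=\overline{\hat\zeta_\alpha}/|\hat Q_\alpha|^2$ and $h=\hat\rho\langle|\hat Q|^{-2}\rangle$, up to errors $O(N^{-1/3}\eta^{-3})=o(N^{-1/20})$. So $\hat Q$ solves Eq. (10) exactly for data $(z,\eta)+o(N^{-1/20})$, whose last coordinate is positive.

*The limit.* Solutions of Eq. (10) obey $|Q_\alpha|^2\ge\gamma_\alpha$ and $|Q_\alpha-(z_\alpha,\eta)|\le1$. By compactness and uniqueness, a solution $Q(z,\eta)$ exists and is continuous for all $\eta\ge0$. For the same reason, $\hat Q-Q\to0$ overwhelmingly, uniformly for bounded $z$ and bounded $\eta\ge N^{-1/20}$. Since $|\hat g_\alpha|,h\le1/\eta$, the convergence also holds in mean.

For fixed large $\eta_1$ we have $\Phi_N(z,\eta_1)=\log\eta_1+O(\eta_1^{-2})+o(1)$ in mean, because $\mathbb E\|H\|_{\rm HS}^2=O(N)$. Integrate $h$ down from $\eta_1$, and then let $\eta_1\to\infty$. This shows that

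$$\Phi_N(z,N^{-1/20})\to\Phi(z)\quad\text{in mean}, \tag{12}$$

where $\Phi$ is deterministic and unaffected by the omitted species. The $z$-derivatives of $\mathbb E\Phi_N$ converge locally uniformly. Hence $\Phi$ is $C^1$, and

$$\frac{\partial\Phi}{\partial z_\alpha}=\frac{\gamma_\alpha g_\alpha}2,\qquad g_\alpha=\frac{\bar\zeta_\alpha}{|Q_\alpha|^2}\quad\text{at }\eta=0. \tag{13}$$

Finally, the Cauchy–Binet formula reads

$$\det(HH^*+\eta^2)=\sum_K\eta^{2r(K)}|\det K|^2. \tag{14}$$

Here $K$ runs over the square submatrices of $H$, and $r(K)$ is the number of rows missing from $K$. This is a sum of squared moduli of polynomials in $z$. Thus $\Phi_N$ and $\Phi$ are plurisubharmonic, that is, subharmonic along every holomorphic curve.

**Removing the regularisation.** We claim that

$$N^{-1}\log|\det(Z-A)|\to\Phi(z)\quad\text{in probability, if }z_uz_v\ne0. \tag{15}$$

The upper bound follows from Eq. (12). For the lower bound, hold back $\ell=2\lceil N^{39/40}\rceil$ species, half of each type.

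Apply Eq. (14) to the remaining community with $\eta=N^{-1/20}$, and regard its terms as weights. The mean of $r$ is $N\eta h$, which is overwhelmingly at most $2N\eta$. So at least half of the sum comes from the $e^{o(N)}$ terms with $r\le4N\eta$. With probability tending to one, some submatrix therefore has

$$r(K)=o(\ell),\qquad|\det K|\ge e^{N\Phi(z)-o(N)}.$$

Now return the $\ell$ species one at a time, alternating their types. We count missing rows among the species present. If $r\ge1$, let $K^+$ be $K$ with its first missing row $i$ and first missing column $j$ restored. Replace $K$ by the first of the following whose determinant has modulus at least $N^{-6}|\det K|$:

1. $K^+$ bordered by the newcomer's row and column, which lowers $r$ by one;
2. $K$ bordered in the same way, which leaves $r$ unchanged;
3. $K$ itself, which raises $r$ by one.

The total loss is at most a factor $N^{6\ell}=e^{o(N)}$. It thus suffices to show that $r$ ends at zero. Bordering a matrix $K'$ by the new column $x$ and row $y$ of $A$ gives the determinant

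$$f=z_\alpha\det K'-y^T(\operatorname{adj}K')\,x. \tag{16}$$

We treat the Gaussian model here, and other distributions at the end. Condition on the past and on the newcomer's links. For each linked species $k$, write $y_k=\mu+\sigma\xi_k$ and $x_k=\mu'+\sigma(\Gamma\xi_k+\sqrt{1-\Gamma^2}\,\xi'_k)$, with the appropriate means and correlation. Then $f$ has degree at most two in independent standard Gaussians. For such polynomials, the Carbery–Wright inequality [23] states that $\mathbb P(|f|\le\varepsilon\|f\|_{L^2})=O(\sqrt\varepsilon)$. For complex $f$, apply it to the real or imaginary part.

For $K'=K$, the polynomial equals $z_\alpha\det K$ at a point of bounded norm where $x=0$. Expanding in the $O(N^2)$ Hermite polynomials gives $|\det K|=O(N\|f\|_{L^2})$. Option 3 thus has probability $O(N^{-5/2})$ per step, and with probability tending to one it never occurs.

For $K'=K^+$, suppose that the newcomer differs in type from $i$. With probability at least $C^2$ it is linked to both $i$ and $j$. The coefficient of $\xi_j\xi'_i$ is then $\pm\sigma^2\sqrt{1-\Gamma_{uv}^2}\det K$, and its modulus bounds $\|f\|_{L^2}$ from below. Option 2 does not change $i$. So, while $r\ge1$, each pair of steps lowers $r$ with conditional probability at least $C^2/2$. Since $r$ starts at $o(\ell)$, it ends at zero with probability tending to one. This proves Eq. (15).

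**The eigenvalues fill the bulk: part (c).** Put $U(\omega)=\Phi(z(\omega))$. When $\|A\|$ is bounded, the functions $N^{-1}\log|\det(\omega-M_q)|$ are bounded in $L^2_{\rm loc}$, being averages of translates of $\log|\omega|$. By Eq. (15) they converge to $U$ in $L^1_{\rm loc}$, in probability. Taking Laplacians, the eigenvalue distribution converges to $\Delta U/2\pi$. By part (b), this measure vanishes outside the bulk.

Conversely, suppose that $U$ is harmonic on an open disc. We show that the disc avoids the bulk. For a polynomial $\phi$, real $t$ and the coordinate vector $e_\alpha$ of $\mathbb C^2$, the function

$$\Phi\big(z(\omega)+t\phi(\omega)e_\alpha\big)-U(\omega)$$

is subharmonic on the disc. Divide by $|t|$ and let $t\to0$ from either side. By Eq. (13), both $\pm\operatorname{Re}(\phi g_\alpha)$ are subharmonic. The choices $\phi=1,\mathrm i,\omega,\mathrm i\omega$ show that $g_\alpha$ and $\omega g_\alpha$ are harmonic. As $\Delta(\omega g)=\omega\Delta g+4\bar\partial g$, each $g_\alpha$ is holomorphic. So is $\zeta=z-\mathcal Tg$.

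The holomorphic function $\zeta_\alpha g_\alpha=1-\rho^2/|Q_\alpha|^2$ is real, and hence constant. So $\rho$ vanishes everywhere on the disc or nowhere.

If it vanishes nowhere, Eq. (10) gives $\langle|Q|^{-2}\rangle=1$, and $\rho^2=\langle\rho^2/|Q|^2\rangle$ is constant. Then each $|\zeta_\alpha|$ is constant. Hence so are $\zeta$, $g$ and $z=\zeta+\mathcal Tg$, which is impossible.

Therefore $\rho=0$, and $\chi=g$ solves Eq. (3) with $\theta\le1$. This solution is holomorphic and non-constant, so $\theta$ is subharmonic and non-constant. The maximum principle gives $\theta<1$ on the whole disc, as required.

**Non-Gaussian interactions.** Only the step after Eq. (16) used Gaussian entries. We now replace it, assuming Eq. (2) and $|\Gamma_{\alpha\beta}|<1$ for all $\alpha,\beta$. Put $k=\lfloor N^{1/200}\rfloor$.

*Null vectors are spread out.* Overwhelmingly $|A_{ij}|\le N^{-1/2+1/200}$ and $(A^TA)_{jl}=\delta_{jl}+O(N^{-1/3})$. For every set $I$ of all but $O(\ell)$ rows, it follows that

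$$\sum_{i\in I}A_{ij}H_{il}=-\delta_{jl}+O(N^{-1/100}).$$

If $Hw$ vanishes on $I$, then $\|w\|_\infty=O(N^{-1/100}\|w\|_1)$. So at least $2k$ coordinates of $w$ have modulus at least $\|w\|_\infty/N$. The same holds for $H^T$ and for each intermediate community. We abandon the process if this property, or the bound on the entries, ever fails.

*Linear forms.* The Kolmogorov–Rogozin inequality [24] concerns $k$ independent real variables, each of which avoids every interval of length $t$ with probability at least $\kappa$. It states that their sum lies in any such interval with probability $O((\kappa k)^{-1/2})$.

Let $(\tilde x,\tilde y)$ be the difference of two independent copies of $(x,y)$. The term $a_j\tilde x_j+b_j\tilde y_j$ has variance of order $(|a_j|^2+|b_j|^2)/N$, and its fourth moment is of the order of its squared variance. Apply the Paley–Zygmund and Kolmogorov–Rogozin inequalities to real or imaginary parts. If $k$ of the pairs $(a_j,b_j)$ have norm at least $t$, we obtain

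$$\mathbb P\Big(\Big|\sum_j(a_j\tilde x_j+b_j\tilde y_j)\Big|\le4t/N\Big)=O(k^{-1/2}). \tag{17}$$

*Bordering.* Let $W=\operatorname{adj}K'$, and let $t$ be the largest modulus of its entries. The row containing that entry annihilates all but one column of $K'$. It therefore has entries of modulus at least $t/N$ on a set $S$ of $k$ indices.

Resample the pairs in $S$ and those outside $S$ separately. Two applications of the Cauchy–Schwarz inequality, followed by an alternating sum of the four values of $f$, give

$$\mathbb P(|f|\le tN^{-4})^4\le\mathbb P\big(|\tilde y_{S^c}^TW\tilde x_S+\tilde y_S^TW\tilde x_{S^c}|\le4tN^{-4}\big).$$

By Eq. (17), the vector $w=W\tilde x_S$ has $\|w\|_\infty\ge tN^{-2}$ with probability $1-o(1)$. Since $K'w$ vanishes outside $S$, at least $k$ coordinates of $w$ outside $S$ then have modulus at least $tN^{-3}$. Condition on the variables in $S$ and use Eq. (17) again. The probability on the right is $o(1)$.

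If $r\ge1$, take $K'=K^+$, so that $t\ge|\det K|$. If $r=0$, take $K'=K$, so that $KW=(\det K)I$ gives $t\ge N^{-2}|\det K|$. In both cases $r$ moves to $\max(r-1,0)$, except with conditional probability at most some $\varepsilon_N\to0$.

The quantity $2^r-1$, set to zero on abandonment, thus has conditional mean at most $\frac34(2^r-1)+\varepsilon_N$ after one step. After $\ell$ steps its mean is at most $(3/4)^\ell2^{o(\ell)}+4\varepsilon_N\to0$. So $r$ again ends at zero with probability tending to one, and Eq. (15) holds. This completes the proof of the Theorem. ∎
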